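\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Limits of reliable inference for a common normal correlation\\ with incompatible pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pairwise likelihood methods pool many bivariate sub-models, a minority of which may be incompatible with the parameter of interest. We study how accurately any procedure can estimate the common correlation of a $d$-variate normal vector with standard margins, from $n$ observations, when a fraction $\epsilon$ of the pairs has other correlations. The common correlation lies in a compact subinterval of $(0,1)$, and $\epsilon$ stays a fixed distance below $1/2$. The minimax mean squared error is then of order $(1/d+\epsilon)/n$. If the incompatible pairs are less correlated than the others, it is of order $(1/d+\epsilon^2)/n$ up to a logarithmic factor. If, in addition, each variable is compatible with a clear majority of the others, it is of order $(1/d+\min\{\epsilon^3,\epsilon^{1/3}d^{-2/3}\})/n$ whenever $n\epsilon$ is bounded. For fixed $n$, the rate of the correctly specified full likelihood therefore survives exactly up to order $d$, $d^{3/2}$ and $d^{5/3}$ incompatible pairs in the three cases. A median of pairwise estimates attains all the upper bounds without tuning. The discriminative composite likelihood estimator with a bounded tuning constant is inconsistent as $d\to\infty$ with $n$ fixed.
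\end{abstract}

\section{Introduction}

A composite likelihood replaces a joint density by a weighted product of low-dimensional ones \citep{Lindsay88,Varin11}. Its accuracy comes from sharing one parameter among many sub-models, so it suffers when some of them are governed by a different parameter value \citep{XuReid11}. \citet{FZ15} call such sub-models incompatible. Their discriminative maximum composite likelihood estimator (D-McLE) reduces the influence of these terms by moving the weights a Kullback--Leibler distance $\xi$ away from uniformity. For a fixed number $m$ of sub-models, of which $m^\ast<m/2$ have drifted by $\delta$, they give an approximate bias bound that involves the incompatible sub-models only through $m^\ast/m$ and $|\delta|$. They close by asking for a theory of the mean squared error as $m$ grows.

Their leading example is the following. Let $X\sim N_d(0,\Sigma)$ have unit variances, and take the $m=d(d-1)/2$ bivariate margins as sub-models. Most pairs have correlation $\rho>0$, while at most $m^\ast=\epsilon m$ do not. When $\epsilon=0$, the Fisher information in $n$ observations is of order $nd$, so that $\rho$ can be recovered from one long vector, although the uniformly weighted pairwise likelihood fails to do so \citep{CoxReid04}.

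This paper asks how much of that information is left when $\epsilon>0$, whatever the estimator. The answer depends on the sign of the drifts and on the position of the incompatible pairs. Take $n$ and $\epsilon\in(0,1/2)$ fixed and let $d\to\infty$. If the drifts may have either sign, no estimator is uniformly consistent. If the incompatible pairs are less correlated than the rest, the best rate is no faster than logarithmic. If moreover every variable is compatible with a clear majority of the others, the minimax root mean squared error is of exact order $d^{-1/3}$. Theorem \ref{main} gives non-asymptotic bounds for all $n$, $d$ and $\epsilon$. For fixed $n$ they determine how many incompatible pairs can be tolerated without loss in rate: order $d$, $d^{3/2}$ and $d^{5/3}$, respectively.

These distinctions arise because the sub-models are margins of one distribution. Raising some correlations makes variables resemble each other, which reduces the information in the \emph{compatible} pairs. Lowering correlations can have the same effect, but positive definiteness of $\Sigma$ limits it severely. We find this limit, and attain it with a correlation matrix built from quadratic forms over a finite field.

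Minimax theory for related normal models has mostly treated contaminated coordinates. \citet{CDRV21} consider one-sided shifts of independent observations and \citet{KG24} two-sided shifts; \citet{WengFeng17} estimate an uncontaminated common correlation from discretized data. We know of no earlier minimax bounds for incompatible pairs. The closest mathematics is in spectral graph theory. A $D$-regular graph on $d$ vertices, with $D/d$ a fixed distance below $1/2$, has second eigenvalue at least of order $D^{1/2}$, $d/D$ or $D^{1/3}$, with transitions at $D=d^{2/3}$ and $D=d^{3/4}$ \citep{Balla21,Ihringer23,RST23,BRST23}. When all drifts are equal and negative and the incompatible pairs form a regular graph, Proposition \ref{geometry}(c) below is essentially that theorem. We borrow its two tools, the trace of a cube and the Schur product theorem. The statistical problem requires arbitrary drifts and degrees, which are handled by Lemmas \ref{levels}--\ref{dense}. Two of our lower bounds use moment matching \citep{LNS99}, in a one-sided form similar to that of \citet{CDRV21}.

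Section \ref{sec2} defines the models and the estimator. Section \ref{sec3} states the minimax bounds and compares them with the D-McLE. Section \ref{sec4} gives the examples behind the lower bounds, and Section \ref{sec5} lists what remains open. The technical proofs are collected in the Appendix.

\section{Methodology}\label{sec2}

\subsection{Three types of incompatibility}

Fix $\kappa\in(0,1/4]$. The constants implied by $\lesssim$, $\gtrsim$ and $\asymp$, and the positive constants $c$ and $C$, depend only on $\kappa$ unless stated otherwise. Let $n\ge1$, $d\ge2$ and $0\le\epsilon\le 1/2-\kappa$. We observe independent vectors $X^{(1)},\dots,X^{(n)}$ from $N_d(0,\Sigma)$, where $\Sigma$ is a positive definite correlation matrix. Given $\rho\in[\kappa,1-\kappa]$, a pair $\{j,k\}$ is incompatible if $\Sigma_{jk}\ne\rho$. We consider three nested classes of models $(\rho,\Sigma)$:
\begin{itemize}
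\item[$\M_1$:] at most $\epsilon m$ pairs are incompatible;
\item[$\M_2$:] in addition, $\Sigma_{jk}\le\rho$ for all $j\ne k$;
\item[$\M_3$:] in addition, no variable belongs to more than $(1/2-\kappa)d$ incompatible pairs.
\end{itemize}
The first class follows Section 2.1 of \citet{FZ15}. Their Example 1, where one variable is weakly correlated with all the others, is of the second type. The third type allows weak pairs but no wholly anomalous variable. The minimax risks are
\[
R_i=\inf_{\tilde\rho}\ \sup_{(\rho,\Sigma)\in\M_i}E(\tilde\rho-\rho)^2,\qquad i=1,2,3,
\]
where the infimum is over all estimators based on the full sample.

\subsection{A median of pairwise estimates}

Let $q_n$ be the median of the $\chi^2_n$ distribution. The statistic $T_{jk}=\frac12\sum_{i=1}^n(X^{(i)}_j-X^{(i)}_k)^2$ is distributed as $(1-\Sigma_{jk})\chi^2_n$, so $1-T_{jk}/q_n$ is median-unbiased for $\Sigma_{jk}$. Writing $T_{\rm med}$ for the $\lceil m/2\rceil$th smallest of the $T_{jk}$, we define
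\begin{equation}\label{est}
\hat\rho=\max\{0,\ 1-T_{\rm med}/q_n\}.
\end{equation}
Quantiles of pairwise differences are classical estimators of scale; see \citet{RC93}. The estimator (\ref{est}) uses neither $\epsilon$ nor the class.

\subsection{The drift matrix}

Let $B$ have zero diagonal and entries $B_{jk}=(\rho-\Sigma_{jk})/(1-\rho)$ for $j\neq k$. Then $|B_{jk}|\le2/\kappa$, and in $\M_2$ all entries are non-negative. With $J=\one\one^T$, we have
\begin{equation}\label{gram}
\frac{\Sigma}{1-\rho}=I-B+\frac{\rho}{1-\rho}J .
\end{equation}
Writing $\|\cdot\|_F$ for the Frobenius norm, put
\[
G=(I-J/d)(I-B)(I-J/d),\qquad v=\frac{\|G\|_F}{d},\qquad b=\frac1{d^2}\sum_{j,k}B_{jk}.
\]
The matrix $(1-\rho)G$ is the covariance of $X$ after subtracting the average of its coordinates. The number $1/v^2$ acts as an effective number of variables, and $b$ is the mean drift.

\section{Properties}\label{sec3}

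\subsection{Minimax error under incompatible models}

Define
\[
V_1=\frac1d+\epsilon,\qquad V_2=\frac1d+\epsilon^2,\qquad V_3=\frac1d+\min\Big\{\epsilon^3,\ \frac{\epsilon^{1/3}}{d^{2/3}}\Big\}.
\]

\begin{theorem}\label{main}
For all $n\ge1$, $d\ge2$ and $0\le\epsilon\le1/2-\kappa$,
\begin{gather*}
R_1\asymp \frac{V_1}{n},\tag{a}\\
\frac1n\Big\{\frac1d+\frac{\epsilon^2}{\log^4(3+\epsilon^2d)}\Big\}\ \lesssim\ R_2\ \lesssim\ \frac{V_2}{n},\tag{b}\\
\frac{V_3}{n}+\frac{\epsilon^2}{(n+\epsilon d)\log^6d}\ \lesssim\ R_3\ \lesssim\ \frac{V_3}{n}+\min\Big\{\epsilon V_3,\ \frac{\epsilon^2}{n}\Big\}.\tag{c}
\end{gather*}
The estimator (\ref{est}) attains all three upper bounds. The lower bounds $V_1/n$ and $V_3/n$ hold even if the set of incompatible pairs is known.
\end{theorem}

The upper bounds follow by inserting Proposition \ref{geometry} into Proposition \ref{median}. The lower bounds are obtained in Section \ref{sec4}.

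Part (c) gives $R_3\asymp V_3/n$ whenever $n\epsilon$ is bounded. There are then three regimes, since
\[
V_3\asymp\begin{cases}1/d,&\epsilon\le d^{-1/3},\\ \epsilon^3,&d^{-1/3}\le\epsilon\le d^{-1/4},\\ \epsilon^{1/3}d^{-2/3},&\epsilon\ge d^{-1/4}.\end{cases}
\]
The two sides of (c) also agree up to the factor $\log^6d$ if $\epsilon\le d^{-1/3}$ or $n\ge\epsilon d$. In the remaining range, $\epsilon>d^{-1/3}$ and $1/\epsilon\ll n\ll\epsilon d$, they can differ by a power of $d$.

\begin{corollary}
Fix $n$, let $d\to\infty$, and write $m^\ast=\epsilon m$ with $\epsilon\le1/2-\kappa$.
\begin{itemize}
\item[(i)] The risks $R_1$, $R_2$ and $R_3$ are $O(1/d)$ if and only if $m^\ast$ is $O(d)$, $O(d^{3/2})$ and $O(d^{5/3})$, respectively.
\item[(ii)] If $\epsilon>0$ is fixed, then $R_1\asymp1$, $R_2\gtrsim(\log d)^{-4}$ and $R_3\asymp d^{-2/3}$, with constants that may also depend on $n$ and $\epsilon$.
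\end{itemize}
\end{corollary}

\noindent Indeed, the theorem shows that $dR_i$ is bounded exactly when $\epsilon^id$ is bounded, and (ii) is a direct substitution.

\subsection{Bias and variance of the median}

The first result separates a variance term, governed by $v$, from a bias term.

\begin{proposition}\label{median}
For every model in $\M_1$, we have $E(\hat\rho-\rho)^2\lesssim(v^2+\beta^2)/n$ with $\beta=\epsilon$. For every model in $\M_2$, the same holds with $\beta=\min\{\epsilon,\sqrt n\,b\}$.
\end{proposition}

The second result is deterministic. It describes how large $v$ and $b$ can be for a valid correlation matrix.

\begin{proposition}\label{geometry}
(a) In $\M_1$, $v^2\lesssim V_1$. (b) In $\M_2$, $v^2\lesssim V_2$. (c) In $\M_3$, $v^2\lesssim V_3$ and $b^2\lesssim\epsilon V_3$.
\end{proposition}

\noindent The class $\M_3$ puts no explicit restriction on the size of the drifts. Nevertheless their mean is $O(d^{-1/3})$, even when $49\%$ of the pairs are incompatible.

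\subsection{Large-$m$ behavior of the D-McLE}

Let $u_{jk}(t)$ be the score of the bivariate normal likelihood for the pair $\{j,k\}$ at correlation $t$, averaged over the sample. The D-McLE solves an equation of the form
\begin{equation}\label{score}
\sum_{j<k}w_{jk}u_{jk}(t)=0,\qquad\text{where}\quad w_{jk}\ge0,\quad \sum_{j<k}w_{jk}=1,\quad \sum_{j<k}w_{jk}\log(mw_{jk})\le\xi .
\end{equation}

\begin{proposition}\label{dmcle}
Let all correlations equal $1/2$. For every $n\geq 1$ and $0\le\xi<\infty$ there is $c(n,\xi)>0$ such that, for all $d$, any root $\tilde\rho\in(-1,1)$ of (\ref{score}) satisfies $E(\tilde\rho-1/2)^2\ge c(n,\xi)$. The weights may depend on the data in any way.
\end{proposition}

\noindent This extends the inconsistency noted by \citet{CoxReid04} from uniform weights to every tilting of bounded size. For fixed $n$ and bounded $\xi$, the worst-case risk of the D-McLE over $\M_3$ thus exceeds that of (\ref{est}) by a factor of order at least $d^{2/3}$. Over $\M_1$ with $n$ and $\epsilon>0$ fixed, no estimator improves on the D-McLE by more than a constant factor.

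\section{Examples}\label{sec4}

The first two examples confine the information about $\rho$ to a subspace of small dimension.

\begin{proposition}\label{rank}
Let $H$ be a positive semidefinite $d\times d$ matrix with unit diagonal and rank at most $r$, and let $\alpha\in[0,1/2]$. For $\tau\in[1/4,1/2]$, put
\[
\Sigma_\tau=\tfrac14I+\tau H+(\tfrac34-\tau)J,\qquad \rho_\tau=\tfrac34-(1-\alpha)\tau\in[\tfrac14,\tfrac34].
\]
Then every estimator satisfies $\sup_\tau E_\tau(\tilde\rho-\rho_\tau)^2\gtrsim1/(nr)$.
\end{proposition}

\noindent Here $(\Sigma_\tau)_{jk}-\rho_\tau=\tau(H_{jk}-\alpha)$ for $j\neq k$, so the set of incompatible pairs does not depend on $\tau$. The choice $H=I$, $\alpha=0$ gives $R_i\gtrsim1/(nd)$ for all three classes. From now on we assume $\epsilon>0$.

\subsection{Example 1: Clusters of strongly correlated variables}

Suppose $\epsilon>1/d$. Split the variables into $r=\lceil1/\epsilon\rceil$ groups of size at most $\lceil d/r\rceil$, as in the extremal case of Tur\'an's theorem. Let $H_{jk}=1$ within groups and $H_{jk}=0$ otherwise, and take $\alpha=0$. Each variable belongs to at most $\lceil d/r\rceil-1\le\epsilon(d-1)$ incompatible pairs, so these models lie in $\M_1$. Proposition \ref{rank} gives $R_1\gtrsim\epsilon/n$, which completes the lower bound in (a). All incompatible pairs have the same drift, of size at least $1/4$, and identifying them perfectly would not help.

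\subsection{Example 2: Weak pairs from a finite field}

Let $2\le s\le q$ be powers of two. For $z\in\mathbb F_{q^2}$ write $\bar z=z^q$. Let $\chi:\mathbb F_q\to\{\pm1\}$ be a non-trivial additive character, and let $\Lambda\subseteq\mathbb F_q$ be an additive subgroup of order $s$. Put $r=(s-1)q^2$. For $a\in\mathbb F_q$, $y\in\mathbb F_{q^2}$ and each of the $s$ characters $\omega$ of $\Lambda$, define a unit vector in $\mathbb R^r$ by
\begin{equation}\label{vectors}
h_{a,y,\omega}(\lambda,z)=r^{-1/2}\,\omega(\lambda)\,\chi\{\lambda(az\bar z+y\bar z+\bar yz)\},\qquad \lambda\in\Lambda\setminus\{0\},\ z\in\mathbb F_{q^2}.
\end{equation}
Quadratic forms over finite fields are a standard source of such configurations; compare \citet{deCaen00} and the strongly regular graphs in Section 1.2 of \citet{RST23}. The useful feature of (\ref{vectors}) is that the largest inner product between distinct vectors, $\alpha=1/\{(s-1)q\}$, is attained by all but a fraction $O(1/s)$ of the pairs.

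\begin{proposition}\label{field}
Suppose $\epsilon\ge16d^{-1/2}$. One can choose $s$, $q$ and $d$ of the vectors (\ref{vectors}) so that $r\lesssim\max\{\epsilon^{-3},\epsilon^{-1/3}d^{2/3}\}$ and their Gram matrix $H$ has the following property: all off-diagonal entries are at most $\alpha$, and in each row at most $\epsilon d/2$ of them differ from $\alpha$.
\end{proposition}

\noindent Since $\epsilon d/2\le\min\{\epsilon(d-1),d/4\}$, the resulting models lie in $\M_3$, and Proposition \ref{rank} gives $R_3\gtrsim V_3/n$. If $\epsilon<16d^{-1/2}$, the same bound holds because $V_3\lesssim1/d$.

\subsection{Example 3: Small random drifts}

The remaining terms come from drifts that cannot be told apart from a change in $\rho$. Consider the two families
\begin{equation}\label{random}
\Sigma_{jk}=(2^{-1/2}-z_j)(2^{-1/2}-z_k)\qquad\text{and}\qquad\Sigma_{jk}=\tfrac12-z_{jk}\qquad(j<k),
\end{equation}
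where the $z$'s are independent, non-negative and small. The first family weakens whole variables and the second weakens single pairs. We draw the $z$'s from one of two laws that share many moments. Each law has a dominant atom at its left endpoint, and the two endpoints differ.

\begin{proposition}\label{matching}
We have
\[
R_2\gtrsim\frac{\epsilon^2}{n\log^4(3+\epsilon^2d)},\qquad R_3\gtrsim\frac{\epsilon^2}{(n+\epsilon d)\log^6d}.
\]
\end{proposition}

\noindent This completes the lower bounds in Theorem \ref{main}.

\section{Conclusion and final remarks}\label{sec5}

The fraction of incompatible sub-models does not by itself determine how reliable inference can be. In the normal correlation model, its leading effect on the minimax error is $\epsilon$, $\epsilon^2$ up to logarithms, or, for bounded $n\epsilon$, at most $\epsilon^3$, according to the sign and position of the drifts. This bears on the compatibility plots of \citet{FZ15}. It matters whether the suspicious pairs are too strongly or too weakly dependent, and whether they gather around a few variables.

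Our results are incomplete in two places. We have not determined the logarithmic factors in (b) and (c). We also do not know the order of $R_3$ when $\epsilon>d^{-1/3}$ and $1/\epsilon\ll n\ll\epsilon d$; the question there is whether structures like Example 2 can be learned from the data well enough to remove the bias of the median. Finally, the upper bounds use joint normality. The lower bounds apply as they stand to any larger model, including one that specifies only the bivariate margins.

\appendix
\section*{Appendix}

Choose vectors $x_1,\dots,x_d\in\mathbb R^d$ with Gram matrix (\ref{gram}). Then $\|x_j\|^2\le1/\kappa$, and $\|x_j-x_k\|^2=2(1+B_{jk})$ for $j\ne k$. For linear combinations whose coefficients sum to zero, inner products are given by the matrix $I-B$. In particular, $G$ is the Gram matrix of the centered vectors. If $r_j$ is the mean of the $j$th row of $B$, then
\begin{equation}\label{Gentries}
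G_{jk}=\delta_{jk}-B_{jk}+r_j+r_k-b-1/d .
\end{equation}

\subsection*{Proof of Proposition \ref{median}}

Let $\mathcal E$ be the set of pairs $e=\{j,k\}$ with $B_e\ge0$. It contains all compatible pairs, and in $\M_2$ it contains all pairs. For $e\in\mathcal E$, let $D_e\sim N_n(0,I)$ be the standardized vector of differences $X^{(i)}_j-X^{(i)}_k$. The cross-covariance of $D_e$ and $D_{e'}$ is $\gamma_{ee'}I$. Since $\|x_j-x_k\|^2\ge2$ on $\mathcal E$, the Cauchy--Schwarz inequality gives $\gamma_{ee'}^2\le\sum_{j\in e,\,l\in e'}G_{jl}^2$. Hence $\sum_{e,e'}\gamma_{ee'}^2\le(d-1)^2\|G\|_F^2=4m^2v^2$.

An even function has no linear term in its Hermite expansion. By Mehler's formula, even functions of $D_e$ and $D_{e'}$ therefore have absolute correlation at most $\gamma_{ee'}^2$. Thus, for bounded even functions $g_e$,
\begin{equation}\label{var}
\Var\Big\{\frac1m\sum_{e\in\mathcal E}g_e(D_e)\Big\}\le4v^2\max_{e\in\mathcal E}\Var g_e(D_e).
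\end{equation}

Let $W=\sqrt n\log(\chi^2_n/q_n)$, with distribution function $\Phi_n$, so that $\Phi_n(0)=1/2$. The density of $\sqrt n\log(\chi_n^2/n)$ is $c_n\exp[-\frac n2\{\exp(t/\sqrt n)-1-t/\sqrt n\}]$, where $c_n\asymp1$ by Stirling's formula, and $\sqrt n\log(q_n/n)$ is bounded. Uniformly in $n$, it follows that $EW^2\lesssim1$ and that the density of $W$ is bounded above everywhere and bounded below on each compact set. Fix a constant $t_0$ with $P(|W|>t_0)\le\kappa/2$.

Put $Z_e=\sqrt n\log[T_e/\{q_n(1-\rho)\}]$, which has the law of $W+\sqrt n\log(1+B_e)$. Let $\hat z$ be the value corresponding to $T_{\rm med}$. Then
\[
|\hat\rho-\rho|\le\min\{1,|\exp(\hat z/\sqrt n)-1|\}\le2|\hat z|/\sqrt n,
\]
so it suffices to show that $E\hat z^2\lesssim v^2+\beta^2$.

Let $F(t)=m^{-1}\sum_{e\in\mathcal E}1\{Z_e\le t\}$ and $U=F-EF$. The empirical distribution function $\hat F$ of all the $Z_e$ satisfies
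\[
|\hat F(t)-\Phi_n(t)-U(t)|\le|\hat F(t)-F(t)|+|EF(t)-\Phi_n(t)|\le C\beta .
\]
Indeed, both terms in the middle are at most $\epsilon$. In $\M_2$ the first vanishes, and the second is $O(\sqrt n\,b)$ because $\Phi_n$ is Lipschitz.

If $|\hat z|>t$, then $\hat F(t)<1/2$ or $\hat F(-t)\ge1/2$. For $0<t\le t_0$ this implies
\[
ct\le C\beta+|U(0)|+\max_\pm|U(\pm t)-U(0)|.
\]
By (\ref{var}), $EU(0)^2\le v^2$ and $E\{U(\pm t)-U(0)\}^2\lesssim v^2t$. Chebyshev's inequality gives
\[
P(|\hat z|>t)\le P\{C\beta+|U(0)|\ge ct/2\}+Cv^2/t,\qquad 0<t\le t_0 .
\]
For $t>t_0$, the event $|\hat z|>t$ requires at least $m/2-\epsilon m\ge\kappa m$ compatible pairs with $|Z_e|>t$. The expected number of such pairs is at most $\kappa m/2$, so (\ref{var}) gives $P(|\hat z|>t)\lesssim v^2P(|W|>t)$. Integrating both bounds against $2t\,dt$ proves the claim. \hfill$\square$

\subsection*{Three lemmas and proof of Proposition \ref{geometry}}

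For non-empty $S,T\subseteq\{1,\dots,d\}$, let $b(S,T)$ be the mean of $B$ over $S\times T$, and let $b(S)=b(S,S)$. Let $\bar x_S$ be the mean of the $x_j$ with $j\in S$, and put
\[
C_S=\frac1{|S|}\sum_{j\in S}(x_j-\bar x_S)(x_j-\bar x_S)^T,\qquad v(S)=\|C_S\|_F .
\]
For the full index set, $b(S)=b$ and $v(S)=v$. In the three lemmas $B$ has non-negative entries. We use the Schur product theorem in the form $\sum_{j,k}H_{jk}^3\ge0$ for $H\succeq0$.

\begin{lemma}\label{levels}
We have $v\lesssim d^{-1/2}+\min\{b^{3/4},\ b+(b/d)^{1/4}\}$. Moreover, $v(S)\lesssim b(S)+|S|^{-1/3}$ for every $S$.
\end{lemma}

\noindent\textit{Proof of Lemma \ref{levels}.} We may assume $b>0$. Let $T_0=\{j:r_j\le b\}$ and $T_l=\{j:2^{l-1}b<r_j\le2^lb\}$ for $l\ge1$. Put $N_l=|T_l|$ and $\alpha_l=2^{l+1}b$. Since the $r_j$ have mean $b$,
\begin{equation}\label{markov}
N_l\le2^{1-l}d,\qquad \sum_lN_l\alpha_l\le6bd .
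\end{equation}
Fix a non-empty level, drop the index $l$, and use the subscript $T$ for principal submatrices. We have $r_j+r_k\le\alpha\le8/\kappa$ on $T\times T$. By (\ref{Gentries}), the matrix $H$ on $T\times T$ with entries $\delta_{jk}-B_{jk}+r_j+r_k$ satisfies $H\succeq G_T\succeq0$. Therefore
\[
\|G_T\|_F\le\|H\|_F\le N^{1/2}+N\alpha+\|B_T\|_F .
\]
We bound the last term in two ways.

First, the matrix $(r_j+r_k)$ has at most one positive eigenvalue, which is at most $N\alpha$. As $H\succeq0$, the eigenvalues of $B_T$ satisfy $\lambda_1\le1+N\alpha$ and $\lambda_i\le1$ for $i\ge2$. Since $\tr B_T=0$ and $\tr B_T^3\ge0$, the negative eigenvalues contribute no more than the positive ones to $\sum|\lambda_i|$ and to $\sum|\lambda_i|^3$. Hence
\[
\|B_T\|_F^4\le\sum|\lambda_i|\,\sum|\lambda_i|^3\lesssim N(N+N^3\alpha^3),
\]
and so $\|G_T\|_F\lesssim N^{1/2}+N\alpha^{3/4}$.

Second, $\one^TH\one\ge0$ gives $\sum_{T\times T}B_{jk}\le N+N^2\alpha$. For $j\ne k$ we have $H_{jk}^3\le(\alpha-B_{jk})^3\le\alpha^3-B_{jk}^3/4$, while $H_{jj}\le1+\alpha$. Thus $\sum H_{jk}^3\ge0$ gives $\sum_{T\times T}B_{jk}^3\lesssim N+N^2\alpha^3$. By the Cauchy--Schwarz inequality,
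\[
\|B_T\|_F^4\lesssim(N+N^2\alpha)(N+N^2\alpha^3)\lesssim N^2+N^3\alpha+N^4\alpha^4,
\]
and so $\|G_T\|_F\lesssim N^{1/2}+N^{3/4}\alpha^{1/4}+N\alpha$.

The outer products of the centered vectors indexed by $T_l$ have a sum of Frobenius norm $\|G_{T_l}\|_F$. The triangle inequality gives $dv\le\sum_l\|G_{T_l}\|_F$. By (\ref{markov}),
\[
\sum_l N_l^{1/2}\lesssim d^{1/2},\qquad \sum_lN_l\alpha_l^{3/4}\lesssim db^{3/4},\qquad \sum_lN_l^{3/4}\alpha_l^{1/4}\lesssim d^{3/4}b^{1/4},
\]
and the first claim follows. For the second, apply it to the variables in $S$ and use $(b/N)^{1/4}\le b+N^{-1/3}$. \hfill$\square$

\begin{lemma}\label{sparse}
Suppose that $B$ has at most $(1/2-\kappa)d$ non-zero entries in each row and at most $\gamma d^2$ in total. Then $b\lesssim\gamma^{1/2}(v+d^{-1/2})$ and $v\lesssim d^{-1/2}+\gamma^{3/2}$.
\end{lemma}

\noindent\textit{Proof of Lemma \ref{sparse}.} Put $s_j=r_j-(b+1/d)/2$, so that $(G-I)_{jk}=s_j+s_k-B_{jk}$. The sum of $(s_j+s_k)^2$ over all $(j,k)$ is at least $2d\sum s_j^2$. Its sum over the support of $B$ is at most $4(1/2-\kappa)d\sum s_j^2$. Summing over the zeros of $B$ therefore gives $4\kappa d\sum s_j^2\le\|G-I\|_F^2$. With $\sigma=v+d^{-1/2}$, we get
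\[
\|B\|_F\le\|G-I\|_F+2\Big(d\sum s_j^2\Big)^{1/2}\lesssim d\sigma,\qquad b\le\gamma^{1/2}\|B\|_F/d\lesssim\gamma^{1/2}\sigma .
\]
Lemma \ref{levels} now gives $\sigma\lesssim d^{-1/2}+\gamma^{3/8}\sigma^{3/4}$, and hence $\sigma\lesssim d^{-1/2}+\gamma^{3/2}$. \hfill$\square$

\begin{lemma}\label{dense}
If $B$ has at most $(1/2-\kappa)d$ non-zero entries in each row, then $b\lesssim d^{-1/3}$.
\end{lemma}

\noindent\textit{Proof of Lemma \ref{dense}.} Put $\eta=\kappa/10$, $a=d^{-1/3}/\eta$ and $\alpha=a/(1-2\eta)$. We may assume $\alpha\le1$, since otherwise $d$ is bounded. We first find one large set with small mean drift, and then extend the bound to all variables.

\smallskip
\textit{Step 1: there is a set $S$ with $|S|\ge\eta d$ and $b(S)\le a/\eta$.} We use a truncated form of the matrix scaling of \citet{Sinkhorn64}. Let $u$ minimize $u^TBu/(2d)-a\sum_j\log u_j$ over $(0,1]^d$; the minimum exists because the function diverges when a coordinate tends to zero. Then $u_j(Bu)_j/d\le a$, with equality if $u_j<1$. Let $S=\{j:u_j=1\}$. For $j\in S$ we have $\sum_{k\in S}B_{jk}\le da$, so it suffices to rule out $|S|<\eta d$.

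Suppose $|S|<\eta d$. Let $D=\operatorname{diag}(u)$ and $A=DBD-I$. Let $\mu_j$ be the row means of $A$ and $\mu$ their average. Then $-1/d\le\mu_j\le a-1/d$, with equality on the right for $j\notin S$. As $1/d\le\eta a$, we have $|\mu_j|\le a$ and $\mu\ge(1-2\eta)a>0$.

The matrix $B-I$ is negative semidefinite on $\one^\perp$, and $A\preceq D(B-I)D$. So $A$ is positive definite on no plane, and $(\one^TAy)^2\ge(\one^TA\one)(y^TAy)$ for all $y$. In other words,
\[
H=\frac{A\one\one^TA}{\one^TA\one}-A\succeq0,\qquad H\one=0 .
\]
Write $H_{jk}=\delta_{jk}+\alpha Y_{jk}$, where $\alpha Y_{jk}=\mu_j\mu_k/\mu-u_ju_kB_{jk}$. Let $Y$ be a uniformly chosen entry of $(Y_{jk})$. Then $Y\le1$, and $H\one=0$ gives $EY\le0$. Since $0\le\alpha Y_{jj}\le1$, the inequality $\sum H_{jk}^3\ge0$ gives
\begin{equation}\label{skew}
EY^3\ge-\frac{7}{d\alpha^3}\ge-7\eta^3 .
\end{equation}
If $j,k\notin S$ and $B_{jk}=0$, then $\alpha Y_{jk}\ge\mu_j\ge(1-\eta)a$, so $Y_{jk}\ge1-3\eta$. Such entries have probability $p\ge1/2+\kappa-2\eta$. Now $y^3-3y\le2$ for all $y\le1$, while $y^3-3y=-2+(1-y)^2(y+2)\le-2+27\eta^2$ on $[1-3\eta,1]$. Hence
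\[
EY^3\le E(Y^3-3Y)\le2-4p+27\eta^2\le-3\kappa,
\]
which contradicts (\ref{skew}).

\smallskip
\textit{Step 2: suppose $|S|,|T|\ge\eta d$, $b(S)\lesssim d^{-1/3}$, and each $j\in T$ has $B_{jk}=0$ for at least $\eta|S|$ indices $k\in S$. Then $b(T)\lesssim d^{-1/3}$.} Put $y=b(S,T)+d^{-1/3}$ and $h=\bar x_T-\bar x_S$. Computing $\|h\|^2$ from $I-B$ gives
\begin{equation}\label{between}
b(T)+\|h\|^2\le2b(S,T)+\frac2{\eta d}\lesssim y .
\end{equation}
For $j\in T$ and $k\in S$, let $g_{jk}=\langle x_j-\bar x_S,x_k-\bar x_S\rangle$. Then
\[
g_{jk}=\delta_{jk}-\frac{1\{j\in S\}}{|S|}-B_{jk}+b(\{j\},S)+b(\{k\},S)-b(S).
\]
When $B_{jk}=0$, this is at least $b(\{j\},S)-b(S)-1/|S|$. The mean of $|g_{jk}|$ over $T\times S$ is therefore at least $\eta\{b(S,T)-b(S)-1/|S|\}$. By Lemma \ref{levels} and (\ref{between}), the mean of $g_{jk}^2$ is
\[
\tr\{C_S(C_T+hh^T)\}\le v(S)\{v(T)+\|h\|^2\}\lesssim d^{-1/3}y .
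\]
Hence $y\lesssim d^{-1/3}+(d^{-1/3}y)^{1/2}$. So $y\lesssim d^{-1/3}$, and (\ref{between}) gives the claim.

\smallskip
\textit{Step 3.} Take $S$ from Step 1, and let $T$ be the set of rows with at least $\eta|S|$ zeros in the columns $S$. Counting the zeros in these columns gives $(1/2+\kappa)d|S|\le|T||S|+\eta d|S|$, so $|T|\ge d/2$. By Step 2, $b(T)\lesssim d^{-1/3}$. Every row of $B$ has at least $\kappa d\ge\eta|T|$ zeros in the columns $T$. Applying Step 2 again, to $T$ and the full index set, finishes the proof. \hfill$\square$

\medskip
\noindent\textit{Proof of Proposition \ref{geometry}.} In each class $B$ has at most $\epsilon d^2$ non-zero entries. Part (a) follows from $\|G\|_F^2\le\|I-B\|_F^2\le d+4\epsilon d^2/\kappa^2$.

For (c), put $\sigma=v+d^{-1/2}$. Lemma \ref{sparse} gives $b\lesssim\epsilon^{1/2}\sigma$ and $\sigma\lesssim d^{-1/2}+\epsilon^{3/2}$. It remains to show that
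\begin{equation}\label{remain}
\sigma\lesssim d^{-1/2}+\epsilon^{1/6}d^{-1/3}.
\end{equation}
By Lemma \ref{levels}, $\sigma\le C(d^{-1/2}+\epsilon^{1/2}\sigma+\epsilon^{1/8}\sigma^{1/4}d^{-1/4})$. If $C\epsilon^{1/2}\le1/2$, the middle term can be absorbed on the left, and (\ref{remain}) follows. Otherwise $\epsilon\asymp1$, and Lemmas \ref{levels} and \ref{dense} give $v\lesssim b+d^{-1/3}\lesssim d^{-1/3}$.

For (b), we may assume $\epsilon\le1/16$ by (a). Let $S$ consist of the variables in at most $d/8$ incompatible pairs. Its complement has at most $8\epsilon d\le d/2$ elements. Lemma \ref{sparse} applies to the variables in $S$ with $\gamma=4\epsilon$, because $d/8\le|S|/4$. Thus $v(S)\lesssim d^{-1/2}+\epsilon^{3/2}$. Centering at $\bar x_S$ in place of the overall mean can only increase the scatter matrix in the semidefinite order, so
\[
v\le v(S)+\frac1d\sum_{j\notin S}\|x_j-\bar x_S\|^2\lesssim d^{-1/2}+\epsilon .
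\]
This proves (b). \hfill$\square$

\subsection*{Proof of Proposition \ref{dmcle}}

Write the $n$ observations on variable $j$ as $X_j=(Z+E_j)/\sqrt2$, with $Z,E_1,\dots,E_d$ independent $N_n(0,I)$. Let $S^\pm_{jk}=\|X_j\pm X_k\|^2/(2n)$ and $Q_{jk}=(\|E_j\|^2+\|E_k\|^2)/(2n)$. Then $S^-_{jk}\le Q_{jk}$ and $S^+_{jk}\ge\|Z\|^2/(2n)-Q_{jk}$. For $-1<t\le3/4$,
\[
2(1+t)^2u_{jk}(t)=\frac{2t(1+t)}{1-t}+S^+_{jk}-\Big(\frac{1+t}{1-t}\Big)^2S^-_{jk}\ \ge\ \frac{\|Z\|^2}{2n}-1-50Q_{jk}.
\]
By Jensen's inequality, all weights allowed in (\ref{score}) satisfy
\[
\tfrac14\sum w_{jk}Q_{jk}\le\xi+\log\Big\{\frac1m\sum\exp(Q_{jk}/4)\Big\}.
\]
Since $E\exp(Q_{jk}/4)=\{1-1/(4n)\}^{-n}\le4/3$, the logarithm is at most 1 with probability at least $1/2$. The event $\|Z\|^2/(2n)>1+200(\xi+1)$ is independent of this, and its probability is positive and free of $d$. When both occur, the weighted score is positive on $(-1,3/4]$, so $\tilde\rho>3/4$. \hfill$\square$

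\subsection*{Proofs of Propositions \ref{rank} and \ref{field}}

All lower bounds use the following standard argument. Suppose that, for $i=0,1$, a prior gives probability at least $0.9$ to models of a given class with common correlation $\rho_i$. Suppose also that the two marginal laws of the sample are within total variation distance $1/2$. Then the minimax risk over the class is $\gtrsim(\rho_0-\rho_1)^2$. Indeed, the test that picks the $\rho_i$ nearer to an estimator has error probabilities summing to at least $1/2$, and at most $0.2$ of this comes from the exceptional models.

\medskip
\noindent\textit{Proof of Proposition \ref{rank}.} Write $H=AA^T$ with $A$ of size $d\times r$. An observation can be generated as $E/2+AY+Y_0\one$, with independent $E\sim N_d(0,I)$, $Y\sim N_r(0,\tau I)$ and $Y_0\sim N(0,3/4-\tau)$. The Kullback--Leibler divergence between the samples at $\tau$ and $\tau'$ is at most that for $n$ copies of $(Y,Y_0)$, which is at most $Cnr(\tau-\tau')^2$. Take $\tau=1/4$ and $\tau'=1/4+c(nr)^{-1/2}$ with $c$ small, and apply Pinsker's inequality. \hfill$\square$

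\medskip
\noindent\textit{Proof of Proposition \ref{field}.} Take two distinct indices $(a_1,y_1,\omega_1)$ and $(a_2,y_2,\omega_2)$. Put $a=a_1+a_2$, $y=y_1+y_2$ and $\omega=\omega_1\omega_2$. The inner product of the two vectors is
\[
\frac1r\sum_{\lambda\in\Lambda\setminus\{0\}}\omega(\lambda)\sum_z\chi\{\lambda(az\bar z+y\bar z+\bar yz)\}.
\]
Suppose $a\ne0$. Substituting $z+y/a$ for $z$ turns the argument of $\chi$ into $\lambda(az\bar z+y\bar y/a)$. The norm $z\bar z$ vanishes only at zero and takes every non-zero value in $\mathbb F_q$ exactly $q+1$ times, so $\sum_z\chi(\lambda az\bar z)=1-(q+1)=-q$. The inner product is therefore
\[
-\frac1{(s-1)q}\sum_{\lambda\in\Lambda\setminus\{0\}}\omega(\lambda)\chi(\lambda y\bar y/a).
\]
By orthogonality of characters, this equals $-1/q$ for exactly one $\omega$ and $\alpha$ for all the others. If $a=0$ and $y\ne0$, the additive map $z\mapsto y\bar z+\bar yz$ is onto $\mathbb F_q$, and the inner product is $0$. If $a=y=0$, it is $-1/(s-1)$. All these values are at most $\alpha$.

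Let $s$ be the power of two in $[8/\epsilon,16/\epsilon)$, so that $s^2\le d$. Let $q$ be the least power of two with $q\ge\max\{s,(d/s)^{1/3}\}$. Then $r\le4\max\{s^3,s^{1/3}d^{2/3}\}$, as required. Choose $t=\lceil d/s\rceil\le q^3$ values of $(a,y)$, with at most $\lceil t/q\rceil$ sharing the same $a$. Keep any $d$ of the $st$ corresponding vectors. A given vector has inner product different from $\alpha$ with at most $t$ vectors having another value of $a$, and with at most $s\lceil t/q\rceil\le t+s$ vectors having the same value. The total is at most $2t+s\le4d/s\le\epsilon d/2$. \hfill$\square$

\subsection*{Proof of Proposition \ref{matching}}

\begin{lemma}\label{priors}
Let $0<p\le1/2$ and $M>0$, let $L\ge2$ be an integer, and put $\Delta=pM/(7L^2)$. There are laws $\nu_0$ on $[0,M]$ and $\nu_1$ on $[\Delta,M]$ with the same first $L$ moments, such that $\nu_0\{0\}\ge1-p$ and $\nu_1\{\Delta\}\ge1-p$. Moreover, suppose that a family of densities $f_z$ extends analytically in $z$ to the complex disc $|z|\le2M$, with $\int|f_z|^2/f_0\le4$ there. Then the mixtures $\bar f_i=\int f_z\,\nu_i(dz)$ satisfy
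\begin{equation}\label{close}
\int(\bar f_0-\bar f_1)^2/f_0\le16p^24^{-L}.
\end{equation}
\end{lemma}

\noindent\textit{Proof of Lemma \ref{priors}.} Take the $L+2$ nodes $0$, $\Delta$ and $y_i=Mi^2/L^2$, $1\le i\le L$. The divided-difference weights $\pi(x)=\prod_{x'\ne x}(x-x')^{-1}$ annihilate polynomials of degree at most $L$. The weights $\pi(0)$ and $\pi(\Delta)$ have opposite signs, and
\[
\sum_{i=1}^L\frac{|\pi(y_i)|}{|\pi(0)|}=\sum_{i=1}^L\frac{\Delta}{y_i-\Delta}\,\frac{2(L!)^2}{(L-i)!\,(L+i)!}\le\sum_{i=1}^L\frac{4p}{7i^2}\le p .
\]
The positive and negative parts of $\pi$ have the same mass, which is at least $|\pi(0)|$. Normalizing them gives $\nu_0$ and $\nu_1$.

By Cauchy's formula, the $k$th Taylor coefficient of $f_z/f_0$ has norm at most $2(2M)^{-k}$ in $L^2(f_0)$. The $k$th moments of $\nu_0$ and $\nu_1$ agree for $k\le L$, and lie in $[0,2pM^k]$ for $k>L$. So the norm of $(\bar f_0-\bar f_1)/f_0$ is at most $\sum_{k>L}4p2^{-k}=4p2^{-L}$. \hfill$\square$

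\medskip
To check the hypothesis of the lemma, let $\phi_{\mu,1+w}$ be the $N(\mu,1+w)$ density, extended to complex $\mu$ and $|w|\le1/2$. A Gaussian integration gives
\begin{equation}\label{complex}
\int\frac{|\phi_{\mu,1+w}|^2}{\phi_{0,1}}=\frac1{(1-|w|^2)^{1/2}}\exp\Big\{\frac{|\mu|^2+\operatorname{Re}(\bar w\mu^2)}{1-|w|^2}\Big\}\le\exp(|w|^2+2|\mu|^2).
\end{equation}
In both constructions $p=\epsilon/100$, and $c$ is a small constant.

\medskip
\noindent\textit{The bound for $R_2$.} Take $M=c/\sqrt n$ and $L=\lceil\log(3+\epsilon^2d)\rceil$. Under prior $i$, draw $z_1,\dots,z_d$ independently from $\nu_i$ in the first family of (\ref{random}). The common correlations are $\rho_0=1/2$ and $\rho_1=(2^{-1/2}-\Delta)^2$, and no pair has correlation above $\rho_i$. A pair is incompatible with probability at most $2p$. By Markov's inequality, each prior gives probability at least $0.98$ to $\M_2$.

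The observations on variable $j$ can be written as $a_jZ+(1-a_j^2)^{1/2}E_j$, where $a_j=2^{-1/2}-z_j$ and $Z,E_1,\dots,E_d$ are independent $N_n(0,I)$. Given $Z$, these $d$ vectors are independent with density $\bar f_i$, where $f_z$ is the conditional density at $z_j=z$. After standardization, $f_z$ is a product of $n$ densities as in (\ref{complex}), with $\mu=-\sqrt2\,zZ_l$ and $w=2\sqrt2\,z-2z^2$.

On the event $\|Z\|^2\le10n$, which has probability at least $0.9$, Lemma \ref{priors} therefore applies. Since $\bar f_0\ge f_0/2$, (\ref{close}) bounds the chi-square divergence of $\bar f_1$ from $\bar f_0$, and hence the Kullback--Leibler divergence, by $32p^24^{-L}$. By Pinsker's inequality, the laws of the whole sample are within total variation distance $0.1+(16dp^24^{-L})^{1/2}\le0.14$. Thus $R_2\gtrsim\Delta^2$, which is the claimed bound.

\medskip
\noindent\textit{The bound for $R_3$.} We may assume that $d$ exceeds a large constant, since otherwise the claim follows from $R_3\gtrsim1/(nd)$. Take $M=c/\{(n+\epsilon d)^{1/2}\log d\}$ and $L=\lceil5\log d\rceil$. Use the second family in (\ref{random}), replacing $\Sigma$ by $I$ if it is not positive definite.

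Let the $z_{jk}$ be independent, each with law $\nu_0$ or $\nu_1$ according to any fixed assignment. They have a common mean $\mu\in[0,pM]$ and variance at most $pM^2$. Thus $\Sigma=(\frac12+\mu)I+(\frac12-\mu)J-A$, where $A$ is a sum of independent centered symmetric matrices of operator norm at most $M$, whose expected squares have a sum of norm at most $dpM^2$. For such a sum, the matrix Bernstein inequality \citep{Tropp12} states that
\[
P(\|A\|\ge t)\le2d\exp\Big\{-\frac{t^2}{2dpM^2+2Mt/3}\Big\}.
\]
Taking $t=1/8$ shows that $\Sigma\succeq\frac38I$ with probability at least $1-d^{-3}$.

Prior $i$ uses $\nu_i$ for every pair, so $\rho_0=1/2$ and $\rho_1=1/2-\Delta$. Pairs are incompatible independently with probability at most $p$, and none has correlation above $\rho_i$. By Markov's inequality for the total count and Hoeffding's inequality for the count at each variable, each prior gives probability at least $0.9$ to $\M_3$.

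Now pass from one prior to the other by changing the law of one $z_{jk}$ at a time. At each step, condition on the other entries, and let $\Sigma^0$ be the matrix with $z_{jk}=0$. With probability at least $1-d^{-3}$ we have $\Sigma^0\succeq\frac14I$. The value $z_{jk}=z$ perturbs $\Sigma^0$ by a matrix of rank two and norm $|z|$. After a linear change of variables, the sample likelihood ratio $f_z/f_0$ is then a product of $2n$ factors as in (\ref{complex}), with mean zero and $|w|\le4|z|$. So Lemma \ref{priors} applies, and the step moves the law of the sample by at most $d^{-3}+2^{-L}\le2d^{-3}$ in total variation. The $m$ steps contribute at most $1/d$ in all. Thus $R_3\gtrsim\Delta^2$, which is the claimed bound. \hfill$\square$

\begin{thebibliography}{99}

\bibitem[Balla(2021)]{Balla21} I.~Balla. Equiangular lines via matrix projection. arXiv:2110.15842, 2021.

\bibitem[Balla et~al.(2023)]{BRST23} I.~Balla, E.~R\"aty, B.~Sudakov, and I.~Tomon. Note on the second eigenvalue of regular graphs. arXiv:2311.07629, 2023.

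\bibitem[Carpentier et~al.(2021)]{CDRV21} A.~Carpentier, S.~Delattre, E.~Roquain, and N.~Verzelen. Estimating minimum effect with outlier selection. \emph{Annals of Statistics}, 49:272--294, 2021.

\bibitem[Cox and Reid(2004)]{CoxReid04} D.~R. Cox and N.~Reid. A note on pseudolikelihood constructed from marginal densities. \emph{Biometrika}, 91:729--737, 2004.

\bibitem[de~Caen(2000)]{deCaen00} D.~de~Caen. Large equiangular sets of lines in Euclidean space. \emph{Electronic Journal of Combinatorics}, 7:R55, 2000.

\bibitem[Ferrari and Zheng(2015)]{FZ15} D.~Ferrari and C.~Zheng. Reliable inference for complex models by discriminative composite likelihood estimation. arXiv:1502.04765, 2015.

\bibitem[Ihringer(2023)]{Ihringer23} F.~Ihringer. Approximately strongly regular graphs. \emph{Discrete Mathematics}, 346:113299, 2023.

\bibitem[Kotekal and Gao(2024)]{KG24} S.~Kotekal and C.~Gao. Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350, 2024.

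\bibitem[Lepski et~al.(1999)]{LNS99} O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113:221--253, 1999.

\bibitem[Lindsay(1988)]{Lindsay88} B.~G. Lindsay. Composite likelihood methods. \emph{Contemporary Mathematics}, 80:221--239, 1988.

\bibitem[R\"aty et~al.(2023)]{RST23} E.~R\"aty, B.~Sudakov, and I.~Tomon. Positive discrepancy, MaxCut, and eigenvalues of graphs. arXiv:2311.02070, 2023.

\bibitem[Rousseeuw and Croux(1993)]{RC93} P.~J. Rousseeuw and C.~Croux. Alternatives to the median absolute deviation. \emph{Journal of the American Statistical Association}, 88:1273--1283, 1993.

\bibitem[Sinkhorn(1964)]{Sinkhorn64} R.~Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. \emph{Annals of Mathematical Statistics}, 35:876--879, 1964.

\bibitem[Tropp(2012)]{Tropp12} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12:389--434, 2012.

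\bibitem[Varin et~al.(2011)]{Varin11} C.~Varin, N.~Reid, and D.~Firth. An overview of composite likelihood methods. \emph{Statistica Sinica}, 21:5--42, 2011.

\bibitem[Weng and Feng(2017)]{WengFeng17} H.~Weng and Y.~Feng. On the estimation of correlation in a binary sequence model. arXiv:1712.09694, 2017.

\bibitem[Xu and Reid(2011)]{XuReid11} X.~Xu and N.~Reid. On the robustness of maximum composite likelihood estimate. \emph{Journal of Statistical Planning and Inference}, 141:3047--3054, 2011.

\end{thebibliography}

\end{document}
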